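\documentclass[]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\begpf}{\noindent{\bf Proof: }}
\newcommand{\qedpf}{\hfill$\diamond$\vspace{0.1in}}
\newcommand{\Cs}{{\mathcal C}}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Junction Complexity of Cooperative Robot Patterns on the Y-Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how complicated a vector field must be if its limit
cycle is to lead two robots on a Y-shaped track through a prescribed
pattern of $n$ dockings. We consider fields which are locally Lipschitz on
each cell of the configuration space, and allow an arbitrarily small
positive docking tolerance. We count the rest points of a field together
with the points at which its routing at the junction can change. A bounded
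number suffices if almost every orbit is to converge to the cycle. If the
cycle must also be the only periodic orbit, the worst case is
$\Theta(\sqrt n)$. If every orbit must converge, it is $\Theta(n/\log n)$.
The upper bounds hold for all patterns, and the lower bounds for all but an
exponentially small fraction.
\end{abstract}

\section{Introduction}

A controller given by a single vector field has no memory. If it is to
repeat a long schedule, the positions of the robots must themselves record
how much of the schedule has been done. The limit cycle then passes through
the same regions many times, and the orbits between its strands must still
be sent somewhere. One expects a conflict between the richness of the
schedule, the simplicity of the field, and the strength of the convergence
guarantee. This paper measures that conflict in the model of Ghrist and
Koditschek \cite{GK}.

\subsection{Setting: Routing Tables at a Junction}

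Two automated guided vehicles (AGV's) share a Y-shaped track with a station
at each end. A pattern is a word in twelve letters, each saying which
vehicles are docked where. It is proved in \cite{GK} that a limit cycle
which never puts both vehicles on one edge can trace only the
{\em monotone} words, those that respect a natural cyclic order on the
letters. The authors add, without proof, that many and perhaps all other
words can be traced by letting the vehicles share an edge, but that the
fields become ``very convoluted.''

There is a natural way to quantify this. When one vehicle is at the
junction, the field chooses its next edge as a step function of the
position of the other. The thresholds in this routing table will be called
{\em switches}. The circulating field of \cite{GK} has none. We take the
number of switches and rest points as the complexity of a field.

Three standards of convergence can be drawn from \cite{GK}. Its pattern
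fields tolerate exceptional initial conditions of measure zero. Their
attracting limit cycle is to be unique, which one may read as allowing or
as forbidding further, non-attracting, periodic orbits. Its circulating
field does better and attracts every orbit. We show that these three
standards have very different prices.

\subsection{Contributions of the Paper}

The model and the main theorem are stated in \S\ref{sec_2}. For fields
which are locally Lipschitz on cells, and any small positive docking
tolerance, the worst-case complexity of a word of length $n$ is as follows.
\begin{center}
\begin{tabular}{l|c}
Requirement on the limit cycle & Complexity\\ \hline
attracts almost every orbit & $O(1)$\\
does so, and is the only periodic orbit & $\Theta(\sqrt n)$\\
attracts every orbit & $\Theta(n/\log n)$
\end{tabular}
\end{center}
Thus the global convergence of the circulating field extends to every
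word, but its small routing table does not. We know of no earlier upper or
lower bound for these quantities.

The upper bounds occupy \S\ref{sec_3} and \S\ref{sec_4}. It is well known
that three sheets meeting along a line can carry arbitrary graphs
\cite{EM}, and that one semiflow on a branched surface can carry all
periodic itineraries \cite{BW}. Our task is to control the remaining orbits
with few switches. We do so by matching cells in the manner of Forman
\cite{Fo}. Mrozek and Wanner \cite{MW} turn such matchings into semiflows
in general; we need a special construction which keeps count of switches.
The three cycles we build borrow, respectively, the suffix sorting of
\cite{BuW}, a square-root storage scheme like that used for neural networks
in \cite{VYS}, and the dictionaries of \cite{LZ}.

The lower bounds, in \S\ref{sec_5}, are counting arguments in the tradition
of \cite{Sh}. The closest dynamical result is that of Buzzi and Hubert
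\cite{BH}: a piecewise monotone interval map without periodic points has
polynomial word complexity. We need instead a count over all maps with a
given number of branches, in which arbitrarily many unrecorded steps may
separate two dockings. We obtain it by following endpoints of intervals, as
in Hofbauer's tower \cite{Ho}. For global attraction we prove a branched
substitute for the monotonicity lemma of Poincar\'e--Bendixson theory.
Appendix A verifies that our fields generate semiflows.

\section{Notation and Background}
\label{sec_2}

\subsection{Fields on the Configuration Space}

The graph $\Upsilon$ has unit edges $e_1,e_2,e_3$ meeting at a vertex
$v_0$. Write $|x|$ for the distance from $x$ to $v_0$, and let
$\Cs:=\Upsilon\times\Upsilon-\Delta$, where $\Delta$ is the diagonal. The
set $B$ on which a vehicle is at $v_0$ consists of six {\em branch lines}.
It cuts $\Cs$ into twelve {\em cells}, each convex in the coordinates
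$(|x|,|y|)$. Six are squares, where the vehicles are on different edges,
and six are triangular {\em fins}. Each branch line lies on two squares and
one fin, its three {\em pages}.

The {\em height} is $r:=\max\{|x|,|y|\}$. The level
$\partial\Cs:=\{r=1\}$ is a hexagon with six half-open spokes, and scaling
identifies $\Cs$ with $\partial\Cs\times(0,1]$.

An {\em admissible field} $X$ consists of a locally Lipschitz vector field
on each closed cell, subject to the following conditions.
\begin{enumerate}
\item At each point of $B$ the three tangential components agree and the
three normal components have equal magnitude. If this magnitude is nonzero,
exactly one of them points into its page, the {\em outgoing} page.
\item $X$ does not point out of $\Cs$ along $\partial\Cs$.
\item Orbits exist for all positive time, and $\Delta$ has a neighborhood
which every orbit eventually leaves for good.
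\end{enumerate}
Condition 1 is the matching rule of \cite[Appendix A]{GK}. A {\em switch}
is a point of $B$ where the normal components vanish. The outgoing page is
constant between switches. The {\em complexity} $\kappa(X)$ is the number
of points which are switches or rest points. When it is finite, $X$
generates a continuous semiflow $\phi_t$, and each periodic orbit meets $B$
in a finite set (Appendix A).

\subsection{Patterns and their Complexity}

A Lipschitz field satisfying Condition 2 cannot bring a vehicle to the end
of an edge in finite time. We therefore fix a tolerance $0<\delta<1/4$ and
thicken the docking zones of \cite{GK}:
\begin{itemize}
\item $({\bf x}i)$ is the set where $x\in e_i$, $|x|\geq1-\delta$ and
$|y|\leq1-2\delta$;
\item $({\bf y}i)$ is the same with $x$ and $y$ exchanged;
\item $({\bf x}i{\bf y}j)$, for $i\neq j$, is the set where $x\in e_i$,
$y\in e_j$ and $|x|,|y|\geq1-\delta$.
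\end{itemize}
These twelve disjoint closed sets are our letters. A closed curve
{\em traces} a word $w$ if its successive visits to the zones during one
circuit spell $w$.

Consider the admissible fields having an asymptotically stable periodic
orbit $\ga$ which traces $w$. Define $\kappa_a(w)$, $\kappa_u(w)$ and
$\kappa_g(w)$ to be the least complexity of such a field for which,
respectively,
\begin{description}
\item[(a)] almost every orbit converges to $\ga$;
\item[(u)] almost every orbit converges to $\ga$, and there is no other
periodic orbit;
\item[(g)] every orbit converges to $\ga$.
\end{description}

\begin{thm}\label{thm_main}
There are constants $c,C>0$, independent of $\delta$, such that every word
$w$ of length $n\geq2$ satisfies
\[
\kappa_a(w)\leq C,\qquad \kappa_u(w)\leq C\sqrt n,\qquad
\kappa_g(w)\leq C\,n/\log n .
\]
For large $n$, all but a fraction $0.97^n$ of the words of length $n$
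satisfy
\[
\kappa_u(w)\geq c\sqrt n,\qquad \kappa_g(w)\geq c\,n/\log n .
\]
\end{thm}

No limit is placed on the period of $\ga$, on the number of times it
crosses $B$, or on the Lipschitz constants. In particular $\kappa$ counts
decisions at the junction and rest points; it is not the number of bits
needed to specify the field.

\section{Vector Fields from Curves}
\label{sec_3}

Let $\ga\subset\Cs-\partial\Cs$ be an oriented simple closed curve which
meets $B$ in a set $P$ of $m$ points and changes page at each. The arcs
between successive points of $P$ are its {\em chords}. In this section we
assume that they are smooth and perpendicular to $B$ near their ends, and
that each square contains a chord joining its two branch lines.

Let $\Cs_0$ be the set where the vehicles are at least $\eps$ apart, with
$\eps$ smaller than their least separation on $\ga$. The sides of its cells
which do not lie on $B$ are {\em free}. The chords cut these cells into
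$m+12$ discs, the {\em faces}. Eighteen faces have free sides, two in each
square and one in each fin; we call them free as well. The set $P$ cuts
$B\cap\Cs_0$ into twelve {\em end gaps} and $m-6$ {\em proper gaps}. Each
gap borders one face in each page, and the faces along an end gap are free.

Suppose that some faces are {\em marked}, each of them bounded by just two
chords and two gaps. A {\em routing} is a listing of the proper gaps,
together with a choice of page for each. The face of a gap in its chosen
page is its {\em target}. We require that
\begin{description}
\item[(R1)] every marked face is a target;
\item[(R2)] the two faces of a proper gap other than its target are
{\em old}: each is free, marked, or the target of an earlier gap.
\end{description}
Once a gap has been listed, all three of its faces are old. End gaps are
always assigned to the fins. A {\em conflict} is a point $p\in P$ together
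with an adjacent gap whose page is not the one that $\ga$ enters at $p$.

\begin{lem}\label{lem_field}
Suppose that $\ga$ has a routing with $t$ conflicts and $h$ marked faces.
Then there are admissible fields $X$ and $X'$, smooth on each cell and with
$t$ switches, for which $\ga$ is an asymptotically stable periodic orbit
attracting almost every point. The field $X'$ has no rest points. The field
$X$ has $2h$ rest points and no other periodic orbit, and if $h=0$ all its
orbits converge to $\ga$.
\end{lem}

\begpf
Every non-free face borders a proper gap, so it is a target by (R1) and
(R2). There are $m-6$ such faces and $m-6$ proper gaps. Hence each is the
target of exactly one proper gap, its {\em entry}, and no proper gap has a
free target. The entry of a free face consists of its free sides and, in a
fin, the two end gaps. Every entry is a connected arc.

{\em Near the curve.} Surround each chord by a thin band with transverse
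coordinate $|s|\leq\eta$. Near $p\in P$ we take $s$ to be, up to sign, the
coordinate along $B$ centered at $p$, and $u$ to be the distance from $B$.
In the page not used by $\ga$ at $p$, add the cap $s^2+u^2\leq\eta^2$. Let
$U$ be the union of the bands and caps.

Within distance $\eta/2$ of $p$, declare outgoing the page that $\ga$
enters. Elsewhere on $B$ use the page of the gap, extending the lowest gaps
down to the diagonal. The outgoing page changes at exactly $t$ points.
Choose a smooth $\nu:B\to[0,\eta/4)$ which vanishes exactly at these
points, to infinite order. The normal component of the field will be $+\nu$
in the outgoing page and $-\nu$ in the other two.

On the caps put $\dot s=-s$ and $\dot u=\pm\nu(s)$, with this sign. On the
bands put $\dot s=-s$, and extend the prescribed normal components to a
longitudinal component which is positive on $\ga$. The field crosses the
edges of the bands inward. It also crosses the arcs of the caps inward,
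since there $-s^2+u\dot u<0$: either $\dot u<0$, or $|s|\geq\eta/2$ and
$u\nu<\eta^2/4$. So $U$ is forward invariant. In $U$ there are no rest
points, $|s|$ decays exponentially, and an orbit with $|s|<\eta/2$ leaves
the caps for good. Thus $\ga$ is asymptotically stable and attracts all of
$U$.

{\em Near the other sides.} Extend the field to a neighborhood of $B$ and
of the free sides, and to $\Cs-\Cs_0$. We require the prescribed normal
components and a common tangential component along $B$. We also require
that the field point strictly into $\Cs_0$ along free sides, satisfy
Condition 2, and strictly increase the separation of the vehicles outside
$\Cs_0$. These requirements are convex and can be met locally, so a
partition of unity gives such a field $Y$. Every orbit will enter $\Cs_0$
and stay there.

{\em In the faces.} Removing $U$ from a face leaves a disc with convex
corners. The field $Y$ points transversally into this disc along the entry
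and out of it along all other sides. If the face is unmarked, identify the
disc with a plane region between the graphs of two piecewise smooth
functions, the lower graph being the entry, and let $V:=(0,1)$. If it is
marked, identify it with the rectangle $|\xi|\leq2$, $|\zeta|\leq1$, with
entry $\xi=-2$, and let $V:=(\xi^2-1,\zeta)$. This field has one saddle and
one source.

Put $X:=\chi Y+(1-\chi)V$, where the cutoff $\chi$ equals $1$ near the
sides and is supported in thin collars of them. The fields $Y$ and $V$
cross each collar in the same direction. So an orbit leaves the entry
collars and does not return to them, and an orbit in any other collar
promptly leaves the disc. It follows that orbits leave an unmarked disc in
bounded time. A marked disc contains no periodic orbit, and an orbit
entering it either reaches $U$ or tends to the saddle.

Order the faces as follows: first the free faces of squares, then those of
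fins, then the others according to their entries. By (R2), an orbit leaving
an unmarked disc passes into $U$ or into a later face. If $h=0$, every
orbit therefore reaches $U$. In general the only exceptions are the sources
and the orbits tending to saddles, and these fill a set of measure zero.
This proves the claims about $X$.

{\em Removing the rest points.} For $X'$ use $V:=(1,\zeta)$ in the marked
discs, and there add $\lambda\beta(\xi)(1-\chi)\zeta\,\partial_\zeta$.
Here $\beta\geq0$ is smooth, is supported in $(-1,1)$ and has integral $1$.
Let $\Sigma^\pm$ be the union of the segments $\xi=\pm1$, and let
$W\subset\Sigma^-$ be the set of points that never reach $U$. Their orbits
avoid the collars while $|\xi|\leq1$. Hence $W$ is carried to a set
$W'\subset\Sigma^+$ of length $|W'|=e^{2+\lambda}|W|$.

Each point of $W'$ next meets $\Sigma^-$ at a point of $W$. It does so in
bounded time, crossing one of finitely many sequences of gaps
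transversally, under a field which is independent of $\lambda$. For each
sequence the inverse passage is Lipschitz. Thus $|W'|\leq K|W|$ with $K$
independent of $\lambda$, and $|W|=0$ for large $\lambda$. Every orbit
which avoids $U$ meets $W$, so these orbits fill a set of measure zero.
\qedpf

\section{Cycles for Arbitrary Patterns}
\label{sec_4}

\subsection{Programs and Combs}

All our cycles wind $N$ times around a comb. On each turn, each tooth is
either bypassed or used to perform a fixed list of dockings.

A {\em program} consists of words $d_1,\ldots,d_D$ (possibly empty),
nonempty sets $A_1,\ldots,A_D\subset\{1,\ldots,N\}$, and linear orders
$<_1,\ldots,<_{D+1}$ on $\{1,\ldots,N\}$, such that
\begin{description}
\item[(P1)] $<_i$ and $<_{i+1}$ agree on $A_i$, and agree on its
complement;
\item[(P2)] $1$ is least for $<_1$, $N$ is greatest for $<_{D+1}$, and for
$j,k<N$ we have $j<_{D+1}k$ if and only if $j+1<_1k+1$.
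\end{description}
It {\em spells} the word $\prod_{j=1}^N\prod_{i:\,j\in A_i}d_i$, the
indices being taken in increasing order. Its {\em size} is
$\sigma:=D+L+\sum_i\rho_i$, where $L$ is the total length of the $d_i$ and
$\rho_i$ is the number of maximal $<_i$-intervals contained in $A_i$.

\begin{lem}\label{lem_comb}
The word spelled by a program is traced by a curve which has a routing with
$O(\sigma)$ conflicts and $N-1$ marked faces. If all the orders are the
natural one, no marked faces are needed.
\end{lem}

\begpf
{\em The comb.} Fix a branch line $B_0$, with fin $\Phi$ and squares $S$
and $S'$. The comb lies below height $1/4$. Set $A_0:=\emptyset$, and let
$<_0$ be the order $<_1$. Going up $B_0$, place a point $z$ and then
{\em teeth} $0,\ldots,D$. Tooth $i$ has two halves: points $a_{i,j}$ in
increasing order of $j$ under $<_i$, followed by points $b_{i,j}$ in
decreasing order under $<_{i+1}$. Put one more point $a_{0,N+1}$ between
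the halves of tooth $0$. For $1\leq j\leq N$, draw the chords of
{\em turn $j$}:
\[
\begin{array}{ll}
a_{i,j}\to b_{i,j} & \mbox{in $\Phi$ if $j\in A_i$, and in $S'$ otherwise;}\\
b_{i,j}\to a_{i+1,j} & \mbox{in $S$, for $i<D$;}\\
b_{D,j}\to a_{0,j+1} & \mbox{in $S$ (the {\em long} chords).}
\end{array}
\]
Close the curve with a chord $a_{0,N+1}\to z$ in $\Phi$ and a path from $z$
through all six squares, beginning in $S'$ and arriving at $a_{0,1}$
through $S$. By (P1) the chords joining the halves of one tooth in one page
are nested. The chords between two successive teeth are nested by
construction. By (P2) the long chords are nested, and they enclose the
latter. So the curve is simple.

{\em The wires.} For each of the $L$ letters of $d_1\cdots d_D$ choose a
point inside its zone, off $B$ and $\partial\Cs$, with all these points on
different rays. From each, draw a {\em wire} radially down to height $1/2$.
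It leaves its zone once and meets no other, because
$1-2\delta<(1-\delta)^2$.

Between heights $1/2$ and $1/3$, regard the wires as world lines of $L$
tokens moving on the graph $\partial\Cs$, one at a time and without
collision. Move them, nearest first, into the spoke of $\Phi$. Using the
three edges at the base of this spoke as stacks, any arrangement can be
sorted by letter in twelve passes. Reversing such a sort produces any other
arrangement of the letters. So with $O(L)$ passages through vertices we can
make the tokens spell $d_1\cdots d_D$, read toward $B_0$.

Continue the wires disjointly in $\Phi$, attaching those of $d_i$ in order
to the outermost $\Phi$-chord of tooth $i$. Now push all the $\Phi$-chords
of tooth $i$ along each of its wires, as nested fingers within a thin
{\em ribbon}, each finger entering the zone once. The resulting curve $\ga$
traces the required word.

Where a ribbon crosses $B$ it contributes a cluster of points of $P$. Like
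a tooth, this has two halves, one outbound and one returning. Each point in
a half has an {\em inside gap}, toward the middle of its tooth or cluster,
and an {\em outside gap}. From $a_{0,1}$ to $b_{D,N}$, the inside gaps at
the two ends of any chord lie on the same side of that chord, and so border
a common face.

{\em Routing the exterior gaps.} List first the gap just below each ribbon
crossing, from the highest crossing down, and assign it to the page into
which the wire descends. We claim that once the crossings above a level
$r\geq1/3$ have been treated, every face meeting that level outside the
ribbons is old. Near $r=1$ these faces are free. As $r$ decreases, a new
interval of the level outside the ribbons and $B$ appears only at a
crossing, between the branch line and the descending wire. It lies in the
target of the new gap, whose other two faces extend above the crossing and
are old. This proves the claim, and (R2) for these gaps.

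List next the gaps between successive teeth, assigned to $S$, and the gap
$(z,a_{0,1})$, assigned to $\Phi$. In each case the other two faces are
free or reach level $1/3$ outside the ribbons, so they are old. The same
holds for the face in $S$ just above $a_{0,1}$.

{\em Routing the inside gaps.} All remaining proper gaps are inside gaps.
We go through the points $p$ of the halves, in an order specified below. If
the inside gap of $p$ is not yet listed, we list it and assign it to the
page that $\ga$ enters at $p$. Its face in the page not used at $p$ also
borders the outside gap of $p$. For $p\neq a_{0,1}$, its face in the page
from which $\ga$ arrives borders the inside gap of the preceding point of
$\ga$. So (R2) holds provided that each half is treated from the outside
in, and that each $p\neq a_{0,1}$ comes after its predecessor on $\ga$
unless the face they share is marked.

If all the orders are natural, treat the points in the order in which $\ga$
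visits them. The outer points of each half belong to earlier turns, so no
marks are needed. In general, mark the $N-1$ faces between successive long
chords. Treat the halves in the order in which a turn passes them, each
from the outside in. Only the points $a_{0,2},\ldots,a_{0,N}$ then come
before their predecessors, and the faces concerned are the marked ones.
These are the targets of the inside gaps of $b_{D,1},\ldots,b_{D,N-1}$, so
(R1) holds.

{\em Conflicts.} An inside gap has the page entered at one of its
endpoints. It can be in conflict only if $\ga$ enters different pages at
its two endpoints. This happens only at the middle of a tooth or cluster,
or at an end of a maximal $<_i$-interval of $A_i$. There are $O(D+L)$
teeth, clusters and other gaps. The total is $O(\sigma)$.
\qedpf

\subsection{Three Programs}

We now prove the upper bounds of Theorem~\ref{thm_main} for
$w=w_1\cdots w_n$, using Lemmas~\ref{lem_field} and \ref{lem_comb}. Teeth
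with $A_i$ empty are to be discarded. In the first two programs we specify
only $<_{D+1}$, and obtain $<_i$ from $<_{i+1}$ by moving $A_i$ to the
front while preserving the order within $A_i$ and within its complement.
This gives (P1) and $\rho_i=1$.

\medskip\noindent{\bf Almost global attraction.}
Let $N=n$. Take $A_1=\{1\}$ with $d_1$ empty. Then, for each letter $c$ in
alphabetical order, take a tooth with $d=c$ and $A=\{j:w_j=c\}$. Let
$<_{D+1}$ compare the indices $j$ by the lexicographic order of
$w_{j+1}\cdots w_n\$$, where $\$$ exceeds every letter. Then $N$ is
greatest, and $<_2$ is the lexicographic order of the words
$w_j\cdots w_n\$$. Passing to $<_1$ only moves $1$ to the front, so (P2)
holds. The size is bounded, and the field $X'$ gives $\kappa_a(w)=O(1)$.

\medskip\noindent{\bf A unique periodic orbit.}
Let $N=\lceil\sqrt n\,\rceil$ and write $w=u_1\cdots u_N$, with each $u_j$
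of length at most $N$. Take $A_i=\{i\}$ with $d_i$ empty for $i\leq N$.
Then, for $k=1,\ldots,N$ and each letter $c$, take a tooth with $d=c$ whose
set consists of those $j$ for which the $k$th letter of $u_j$ is $c$. Let
$<_{D+1}$ be natural. The last $N$ moves bring $N,N-1,\ldots,1$ to the
front in turn, so $<_1$ is natural as well and (P2) holds. The size is
$O(N)$, and the field $X$ has $2N-2$ rest points. Hence
$\kappa_u(w)=O(\sqrt n)$.

\medskip\noindent{\bf Global attraction.}
Let $k=\lceil\frac12\log_{12}n\rceil$, and cut $w$ into
$N=\lceil n/k\rceil$ words $u_j$, all but the last of length $k$. Let
$d_1,\ldots,d_D$ be the distinct words among them, and let
$A_i=\{j:u_j=d_i\}$. Take all orders natural. Then $D=O(\sqrt n)$ and
$\sum\rho_i\leq N$, so $\sigma=O(n/\log n)$. No faces are marked, and
therefore $\kappa_g(w)=O(n/\log n)$.

\section{Lower Bounds}
\label{sec_5}

\subsection{Labels and Blocks}

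Let $X$ be any admissible field of finite complexity $\kappa$, with a
periodic orbit $\ga$ tracing a word $w$ of length $n$. We look only at the
three letters $({\bf x}i)$. Setting aside at most $3\cdot10^n$ words, we
assume that two different ones occur in $w$. A cell meets at most one of
these three zones, so $P:=\ga\cap B$ is nonempty. Let $f:P\to P$ send each
point to the next one along $\ga$.

Give $p\in P$ the {\em label} $i$ if the chord from $p$ meets
$({\bf x}i)$ but $p$ does not lie in that zone. Other points are
unlabelled. The labels read during one period, from any starting point,
form a {\em label word}. Cyclically, it is obtained from the
${\bf x}$-letters of $w$ by deleting some which repeat the preceding
${\bf x}$-letter. Its length is at most $n$.

The {\em reduction} of $w$ is its sequence of ${\bf x}$-letters with equal
neighbors merged. The label word read from the start of $w$ leaves at most
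two possibilities for the reduction. At most $11^n$ words have a given
reduction, since after each prefix at least one ${\bf x}$-letter is
excluded. For large $n$,
\[
2\cdot1.05^n\cdot11^n+3\cdot10^n<\tfrac12\,0.97^n\cdot12^n .
\]
To prove either lower bound it therefore suffices to show that {\em the
fields violating it produce at most $1.05^n$ label words in all}.

Let $Z\subset B$ be a finite set containing the switches and the six points
of height $1-\delta$. The points of $Z$ and the components of $B-Z$ are
called {\em pieces}. The {\em span} of a subset of a branch line is the
smallest segment containing it.

\begin{lem}\label{lem_blocks}
The set $P$ can be partitioned into $O(|Z|)$ {\em blocks}. Each block
consists of consecutive points of $P$ in one piece, has a constant label or
none, and is mapped by $f$ into one piece. If $\ga$ is the only periodic
orbit, then after at most $\kappa$ further cuts the first return map $F$ to
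$B$ is defined, continuous and injective on the span of each block.
\end{lem}

\begpf
Classify $p\in P$ by the cell of its chord and the pieces containing $p$
and $fp$. In each cell, contracting the pieces turns the chords into a
planar multigraph on $O(|Z|)$ vertices. So there are $O(|Z|)$ classes.

Let $p\neq q$ be in one class. The field points into the cell along $[p,q]$
and out of it along $[fp,fq]$. These segments and the two chords bound a
disc, which an orbit starting in $[p,q]$ can leave only through $[fp,fq]$.
Hence each class consists of consecutive points. Of three chords in a
class, the middle one separates the other two in the cell. A zone meets the
cell in a convex set, so the chords which meet it are consecutive. A piece
lies either inside $({\bf x}i)$ or outside it. Two cuts per class therefore
make the labels constant.

The discs of consecutive pairs have disjoint interiors. Cut between $p$ and
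$q$ whenever their disc contains a rest point. If $\ga$ is the only
periodic orbit, the Poincar\'e--Bendixson theorem shows that every orbit
leaves each remaining disc. The passage across it is continuous by
transversality, and injective by uniqueness of solutions in a cell.
\qedpf

\subsection{Fields with One Periodic Orbit}

Assume that $\ga$ is stable and is the only periodic orbit. Take $Z$
minimal, so that there are $T=O(\kappa+1)$ blocks, and regard $F$ as a map
on their spans. For nondegenerate compact segments $J,J'\subset B$, say
that $J$ {\em covers} $J'$ if there are $k\geq1$ and a continuous injection
$\psi:J'\to J$ such that $F^k\circ\psi$ is the identity.

\begin{lem}\label{lem_order}
Covering is a strict partial order.
\end{lem}

\begpf
It is transitive. Suppose that $J$ covers itself by $\psi$, and choose
$z\in J-\ga$. Since $\psi^2$ is increasing, the points $\psi^{2j}(z)$
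converge to a fixed point of $\psi^2$. That point is periodic, so it lies
on $\ga$. Thus points arbitrarily near $\ga$ flow to $z$, contrary to
stability.
\qedpf

The idea now is to parse the label word into phrases, each determined by a
segment. Over long stretches these segments occur in the order of
Lemma~\ref{lem_order}. So we need only record which segments occur, and not
in what sequence.

\begin{prop}\label{prop_sqrt}
For some $\eps>0$ and all large $n$, such fields with
$\kappa\leq\eps\sqrt n$ produce at most $1.05^n$ label words of length at
most $n$.
\end{prop}

\begpf
{\em Skipping unlabelled points.} Let $Q$ be the set of labelled points,
and for $p\in P$ let $Rp$ be the first point of $Q$ after $p$ along $\ga$.
Let $E\subset Q$ consist of the extreme points of labelled blocks, together
with the points $Rp$ for $p$ an extreme point of any block. Then
$|E|\leq4T$. For $q\in Q-E$, let $\Lambda(q)$ be the segment between the
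nearest points of $E$ on either side of $q$. It lies in the span of the
block of $q$.

Suppose that $q\in Q$ and $Rq=f^sq\notin E$. Let $I_0$ be the span of the
block of $q$, and let $I_{t+1}$ be the intersection of $F(I_t)$ with the
span of the block of $f^{t+1}q$. Each endpoint of $I_s$ is an extreme point
of the last of these blocks, or comes from an extreme point of an earlier
one by way of the intervening blocks, which are unlabelled. So it lies in
$E$, and $I_s\supset\Lambda(Rq)$. Inverting $F^s$ gives a continuous
injection
\[
\psi_q:\Lambda(Rq)\to I_0 ,\qquad \psi_q(Rq)=q ,
\]
with the property that $z=R\psi_q(z)$ whenever $\psi_q(z)\in Q$.

{\em Segments along the orbit.} Put $\ell=\lceil\sqrt n\,\rceil$, and cut
the sequence of labelled points into at most $\ell$ {\em runs} of length at
most $\ell$. The {\em tail} of a run begins at its first point in $E$, if
there is one. For the points $q_0,q_1,\ldots$ before the tail, define
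\[
J_0:=\Lambda(q_0),\qquad J_{k+1}:=\psi_{q_k}^{-1}(J_k).
\]
By induction $J_k$ is a subsegment of $\Lambda(q_k)$ with $q_k$ in its
interior, and $J_k$ covers $J_{k+1}$.

An endpoint of $J_k$ which is an endpoint of $\Lambda(q_k)$ lies in $E$; we
give it {\em age} $0$. Any other endpoint is sent by $\psi_{q_{k-1}}$ to an
endpoint of $J_{k-1}$, its {\em parent}, and is one older than that parent.
Distinct endpoints have distinct parents. By induction, an endpoint of age
$a$ has the form $R^ae$ with $e\in E$, and it has the same label as $q_k$.

{\em Phrases.} Let $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ such
that no endpoint of $J_k$ descends from an endpoint of $J_{k_i}$. These
times cut the part of the run before the tail into {\em phrases}. The
labels of the phrase beginning at $k_i$ can be read along the $R$-orbit of
one endpoint of $J_{k_i}$.

Some endpoint of $J_{k_{i+1}-1}$ has no child, so some endpoint of
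$J_{k_{i+1}}$ has age $0$. The other is $R^ae$ with age $a<k_{i+1}-k_i$.
Thus $J_{k_{i+1}}$ extends from $R^ae$ to the next point of $E$ in one of
the two directions, and is determined by the {\em name} $(e,a,\pm)$. The
segment $J_0$ has a name with $a=0$. Call $a$ the {\em weight} of the
phrase. The weights of all phrases sum to at most $n$.

To each phrase attach an {\em item}, consisting of its run, its name, and
the choice of the endpoint from which it is read. By Lemma~\ref{lem_order},
different phrases have different items. For each weight there are at most
$M:=4\ell|E|=O(\eps n)$ possible items. Separating the weights above and
below $\sqrt{n/M}$ shows that there are at most $M+2\sqrt{Mn}$ phrases.
Moreover, with $\lambda=\sqrt{M/n}$, the number of sets of items of total
weight at most $n$ is at most
\begin{equation}\label{eq_sets}
e^{\lambda n}\prod_{a\geq0}\left(1+e^{-\lambda a}\right)^M
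\leq\exp\left(\lambda n+M+M/\lambda\right)
=\exp\left(M+2\sqrt{Mn}\right).
\end{equation}

{\em The code.} Call a phrase or name {\em light} if its weight is at most
$\log^2n$, and {\em heavy} otherwise. Number the points of $E$, and record
$|E|$, the length of the label word, and the following data.
\begin{enumerate}
\item The first $\ell$ labels along the $R$-orbit of each $e\in E$. This
takes $O(\eps n)$ bits. Every phrase and every tail is a subword of one of
these lists, because the ancestors of an endpoint belong to the same run.
\item The positions where phrases and tails begin, and which of these are
light phrases. There are $O(\sqrt\eps\,n)$ positions, so this takes
$O(\sqrt\eps\log(1/\eps)\,n)$ bits.
\item For each heavy phrase and each tail, a pointer into the lists. There
are at most $n/\log^2n+\ell$ of these, so this takes $o(n)$ bits.
\item The light names which occur, in an order compatible with covering,
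each with the endpoint in $E$ at which its segment stops. This takes
$O(|E|\log^3n)=o(n)$ bits.
\item The set of items of light phrases. By (\ref{eq_sets}) this takes
$O(\sqrt\eps\,n)$ bits.
\end{enumerate}
Within a run, the light phrases occur in the order given in 4. Hence 4 and
5 supply a pointer for each of them, and the data determine the label word.
For small $\eps$ and large $n$ there are fewer than $1.05^n$ such codes.
\qedpf

This proves the lower bound for $\kappa_u$.

\subsection{Fields with a Global Attractor}

Assume now that $\ga$ is asymptotically stable and attracts every point. It
then attracts compact sets uniformly. In the plane an orbit meets a
transversal in monotone order. This fails on a branched surface, but global
attraction restores much of it.

Call two disjoint finite subsets of $\ga$ {\em unlinked} if they lie in
disjoint arcs of $\ga$. A {\em group} is a set of consecutive points of $P$
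on a branch line such that every division of it into a lower and an upper
part gives unlinked sets.

\begin{lem}\label{lem_groups}
The points of $P$ in an interval of $B$ without switches can be divided
into at most two groups.
\end{lem}

\begpf
Let the points be $p_0<\cdots<p_s$, with $s\geq1$, and put $J=[p_0,p_s]$.
For small $\eta$, the set $\phi_{[0,\eta]}(J)$ is a flow box in the
outgoing page which meets $B$ only in $J$.

We first establish a counting rule. Let $I\subset J$ be a segment
containing distinct points $p,q\in P$, and let $\alpha$ be the arc of $\ga$
from $p$ to $q$, including $p$ and excluding $q$. Suppose that the forward
orbit of $I$ misses the endpoints of finitely many segments $K\subset J$.
Then there is one integer $d$ such that, for all these $K$,
\begin{equation}\label{eq_rule}
\#(\alpha\cap K)=d\cdot\#(\ga\cap K).
\end{equation}
To see this, define $\theta_K:\Cs\to{\mathbb R}/{\mathbb Z}$ to be $t/\eta$
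on $\phi_t(K)$ for $0\leq t\leq\eta$, and $0$ elsewhere. These maps are
continuous on the open set $O$ obtained by deleting the arcs
$\phi_{[0,\eta]}(z)$, where $z$ ranges over the endpoints of the segments.
An orbit starting on $B$ can meet such an arc only by passing through $z$.
So the forward orbit of $I$, which contains $\ga$, lies in $O$. Close
$\alpha$ to a loop through $I$. The semiflow carries this loop, within $O$,
arbitrarily close to $\ga$. It is therefore homotopic in $O$ to a multiple
$d\ga$. Comparing the degrees of $\theta_K$ gives (\ref{eq_rule}).

For $z\in J-\ga$, let the {\em depth} of $z$ be the largest number of times
an orbit can meet $J$ before arriving at $z$. It is finite, since visits to
$J$ are at least $\eta$ apart in time and $z\notin\phi_t(J)$ for large $t$.
Depth strictly increases along orbits in $J-\ga$. Let $\mu_i$ be the least
depth in the gap $g_i=(p_{i-1},p_i)$, attained at $z_i$. If $j\neq i$ and
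$\mu_j\geq\mu_i$, then the forward orbit of $\overline{g_j}$ misses $z_i$.

Suppose that $1<i<s$ and $\mu_{i-1}\leq\mu_i\geq\mu_{i+1}$. Apply
(\ref{eq_rule}) with $I=\overline{g_i}$ and $K=[z_{i-1},z_{i+1}]$. This
gives $1=2d$, which is impossible. Hence for some $c$,
\[
\mu_1\geq\cdots\geq\mu_c\leq\cdots\leq\mu_s .
\]

Now let $c+2\leq j\leq s$ and $I=[p_{j-1},p_s]$. The forward orbit of $I$
misses $z_c,\ldots,z_{j-1}$. For $c\leq i\leq j-2$, the segment
$[z_i,z_{i+1}]$ meets $\ga$ only at $p_i$. By (\ref{eq_rule}), an arc of
$\ga$ between two points of $I$ contains all or none of
$p_c,\ldots,p_{j-2}$. So these points are unlinked from
$p_{j-1},\ldots,p_s$. The division which splits off $p_s$ alone is
trivially unlinked. Thus $\{p_c,\ldots,p_s\}$ is a group. The same argument
with $I=[p_0,p_j]$, $1\leq j<c$, shows that $\{p_0,\ldots,p_{c-1}\}$ is a
group.
\qedpf

\begin{prop}\label{prop_global}
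Such fields with $\kappa\leq t\leq n$ produce at most $2^{O((t+1)\log n)}$
label words of length at most $n$.
\end{prop}

\begpf
Divide $P$ into $O(t+1)$ groups by Lemma~\ref{lem_groups}, each switch on
$\ga$ being a group by itself. Enlarge $Z$ so that no piece meets two
groups, and apply the first part of Lemma~\ref{lem_blocks}. We obtain
$T=O(t+1)$ blocks. Each lies in one group, and determines both a label (or
none) and the group visited next.

A group made of $k$ blocks has $k-1$ divisions between them. During one
period, the successive visits to the group pass across each division at
most twice, since its two sides are unlinked. So there are at most $2T$
{\em changes} in all, that is, visits which use a different block from the
preceding visit to the same group.

Record the group, label and next group of every block. Record the starting
block, the first block used in each group, and the length of the label
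word. For each change, record the new block and the number of labels read
so far. Between changes, the current block of each group is known, so the
sequence of blocks and labels is determined. A decoder follows it until the
recorded number of labels is reached, and then resumes at the next change.
The record has $O(T\log n)$ bits.
\qedpf

With $t=cn/\log n$ and $c$ small, this number is below $1.05^n$ for large
$n$. The lower bound for $\kappa_g$ follows, and Theorem~\ref{thm_main} is
proved.

\section{Future Directions}

Our lower bounds do not exhibit a hard word. It would be useful to have
explicit ones, and more generally to estimate $\kappa_u(w)$ and
$\kappa_g(w)$ for a given $w$. The dictionary construction suggests
comparing $\kappa_g(w)$ with the standard measures of compressibility.

The small routing tables of \S\ref{sec_4} store the pattern in the relative
positions of many closely spaced strands. With bounded gains or noisy
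sensors the balance among the three standards may shift. A second question
is therefore the tradeoff between $\kappa$ and the precision demanded of
the vehicles.

Finally, both lower bounds use the linear order on a branch line. With
three or more AGV's the branch set has higher dimension, and the routing
table becomes a partition of it into regions. We do not know whether the
three standards remain distinct in that setting.

\appendix

\section{Semiflows with Finitely Many Switches}

\begin{lem}
A field which is locally Lipschitz on cells, satisfies Conditions 1 and 2,
and has finitely many switches, has unique forward orbits. These depend
continuously on the initial point as long as they stay off $\Delta$. A
nonconstant orbit meets $B$ finitely often in any compact interval of time.
\end{lem}

\begpf
Near $B$, use the coordinate $s$ along the branch line and the distance $u$
from it. Measure the distance $d$ between two points as $|s-s'|+|u-u'|$ if
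they share a page, and as $|s-s'|+u+u'$ otherwise. On $B$ the tangential
components agree, and the normal components of any two different pages have
nonpositive sum. Hence two solutions satisfy $\dot d\leq Kd$ almost
everywhere, for a local constant $K$. Gronwall's inequality gives
uniqueness and continuous dependence. The Lipschitz bound also prevents a
nonconstant orbit from reaching a rest point in finite time.

From a point of $B$ which is not a switch, the orbit continues in the
outgoing page. At a switch which is not a rest point, $\dot s\neq0$. Take
the page which is outgoing just ahead of the switch. Its field points
inward along that part of $B$, so the solution computed in this page stays
in it. Near such a switch $s$ is monotone along orbits, and an orbit which
leaves $B$ on one side of the switch cannot return to $B$ on the same side.
So visits to $B$ do not accumulate.
\qedpf

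\end{document}
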